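# Concatenated Coding Schemes That Attain the Normal Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage decoding of a concatenated code spends a separate rate margin on every stage, so its effective dispersion is generally larger than that of the channel. It is shown that this loss can be removed with a polynomial-time decoder. For every binary memoryless symmetric (BMS) channel with capacity $I$ and dispersion $V>0$, and every fixed $0<\epsilon<1$, there are codes of length $n$ with $nI-\sqrt{nV}Q^{-1}(\epsilon)-o(\sqrt n)$ information bits and average error probability at most $\epsilon$. They are encoded and decoded in a number of arithmetic operations that is polynomial in $n$, with an absolute exponent. The best published polynomial-time schemes for general BMS channels back off from capacity by $n^{1/2+\alpha}$ bits, for fixed $\alpha>0$. The result is asymptotic. The exponent is large, the codes are selected from a random ensemble, and the time needed to design them is not bounded here.

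## I. Introduction

Polar codes [1] reach the capacity of every BMS channel with $O(n\log n)$ operations. At finite blocklength the benchmark is more demanding. The best code of length $n$ and error probability $\epsilon$ carries
$$nI-\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n) \tag{1}$$
bits, where $Q$ is the Gaussian tail function [2]–[4]. On the erasure channel, random linear codes attain this *normal approximation* under Gaussian elimination. For general channels, polar codes have a polynomially small gap to capacity [5], [6]. Large kernels reduce the back-off to $n^{1/2+\alpha}$ bits for any fixed $\alpha>0$ [7]–[9]. These results reach neither the order nor the constant of the second term of (1).

Goldin and Burshtein [10] examined how closely (1) can be approached by a short polar transformation followed by outer codes that are decoded one after another. If the $m$ sub-channels have dispersions $V_i$, their analysis gives the effective dispersion
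$$\frac1m\Big(\sum_i\sqrt{V_i}\Big)^2. \tag{2}$$
Two obstacles separate this scheme from (1). First, (2) is at least $V$ by the triangle inequality, with equality only if the information densities of all stages fluctuate in proportion. Second, the outer codes need nearly maximum-likelihood decoding. Concatenating again makes them cheaper to decode, but compounds the loss in (2).

In this work we remove both obstacles. For every BMS channel with $V>0$ and every fixed $\epsilon$, we prove that there exist codes that attain (1) and have polynomial-time encoders and decoders. The scheme has three ingredients.

1. A fixed inner transformation splits the channel into stages with nearly identical fluctuations.
2. A *staircase* of random parity checks replaces each stage by $\lambda$ stages, each carrying about a $1/\lambda$ share of its fluctuation. About $\lambda^2$ blocks are then merged, and the step is repeated until one block remains. The losses of all levels add up to $o(\sqrt n)$ bits.
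3. Except with polynomially small probability, the uncertainty that a decoder must resolve by search extends over $O(\lambda)$ stages and amounts to $O(\lambda^3)$ bits. Taking $\lambda\approx(\log n)^{1/3}$ makes all lists polynomial.

Concatenation and multistage decoding go back to [11], [12]. Our checks form a random tree code, and we analyze them by first divergence, as in sequential decoding [13]. The search is a list decoder in the style of [14]; the relation between list size and accumulated entropy is studied in [15]. A staggered arrangement was used for another purpose in [16]. The proof of Lemma 6 uses an add-and-truncate recursion of the type studied in [17], and Lemma 2(a) is a variant of the leftover hash lemma [18].

Section II fixes notation. Section III analyzes one staircase and its decoder. Section IV bounds the redundancy of the full concatenation. Section V constructs the innermost levels and proves the theorem, and Section VI concludes.

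## II. Background and Notation

Let $X$ be a uniform input to a BMS channel with output $Y$. Then $-\log P(X|Y)$ has mean $1-I$ and variance $V$. Logarithms are to base 2, and
$$\ell=\lceil\log n\rceil,\qquad \lambda=\lceil \ell^{1/3}\rceil .$$
Throughout, $n$ is large and $D$ is a large absolute constant, fixed in Section IV. The letters $C,c$ denote positive absolute constants that do not depend on $D$, while $C_D$ may depend on $D$. Distances between laws are in total variation (TV). If two joint laws are at distance $\delta$, their conditional laws are at mean distance at most $2\delta$.

**Chains.** A *chain* $(Y;S_1,\dots,S_N)$ consists of side information $Y$ and binary strings $S_i$, its *parts*. The side information includes channel outputs, strings decoded earlier, and random choices made in the design. The information of part $i$ is
$$x_i=-\log P(S_i\mid Y,S_{<i}).$$
For a $k$-bit part, $P(x_i>k+t)\le2^{-t}$.

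Each chain has a *profile* $\mu_i\ge0$. It depends only on the design and satisfies $E\mu_i=Ex_i$ and $\sum_i\mu_i=H(S|Y)$. By default $\mu_i=Ex_i$. The *deviations* are $Z_i=x_i-\mu_i$, with $Z_i=0$ for $i\notin[1,N]$.

To *merge* independent chains, we concatenate their $i$th parts for each $i$, so that profiles and deviations add. To *delay* a chain with parameter $\gamma$, we insert $\Delta$ empty parts before it and $\gamma-\Delta$ after it, where $\Delta$ is uniform on $\{0,\dots,\gamma-1\}$. The profile shifts with the parts. Parts are padded with zeros to fixed lengths.

**Codes.** A *code* for a family of independent chains consists of additional uniform *dummy* bits, linear checks on the parts and dummy bits, and a decoder. The decoder recovers all these bits from the side information and the check values. The *redundancy* is
$$\#\text{checks}-\#\text{dummy bits}-\textstyle\sum H(S|Y).$$
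We often map a chain and its dummy bits linearly to a sequence of pieces from which they can be recovered. Each piece is then coded with the earlier pieces as side information. By the chain rule, the total redundancy is at most the sum of the redundancies of the pieces. As usual, errors are analyzed with the earlier pieces supplied by a genie.

A code of redundancy $r$ for $n$ channel uses gives a channel code with at least $nI-r$ information bits. Indeed, given the design and the check values, the inputs and dummy bits are uniform on an affine space of at least that dimension. We use this space as the message set. For some choice of design and check values, the error probability is no larger than the average. Encoding is an affine map.

**Predictors.** Let $w=C_D\lambda$ be a multiple of 6, chosen in Appendix C. A *predictor* for a chain receives $Y$ and reads the parts in order. After reading $S_{\le b}$ it provides:

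- a law $\pi_b$ on the next $w$ parts, with the probability of any prefix available on query;
- for each of these parts, a subcube $\Omega_{b,i}$ that supports it under $\pi_b$ and satisfies $\pi_b(s_i|s_{<i})\le2^{\beta}/|\Omega_{b,i}|$.

We call $\beta$ the *slack*. If $\varepsilon_b$ is the distance from $\pi_b$ to the true conditional law, the *error* of the predictor is $E\min\{1,\sum_b\varepsilon_b\}$. Merging adds slacks and at most adds errors. A delay multiplies the error by at most $\gamma$.

**Quiet bits.** A bit with side information $Y$ is *quiet* if one of
$$E\,|P(0|Y)-P(1|Y)|,\qquad 2E\sqrt{P(0|Y)P(1|Y)} \tag{3}$$
is at most $2^{-(\log\ell)^{3/2}}$. The two kinds of quiet bit are nearly uniform and nearly known, respectively.

**Exceptional events.** At most $n^2$ chains will be constructed. Each introduces exceptional events of total probability at most $n^{-D}$, so their union has probability at most $\eta=n^{2-D}$. We apply the inequalities of Hoeffding and Bernstein [19] after truncating each summand on its own exceptional event. This moves means by at most $n^C\sqrt\eta$, which affects no estimate below.

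## III. The Staircase Transformation

### A. Definition and basic estimates

The staircase has an integer *spacing* $\gamma$ and an integer *range* $R$. First round the partial sums of the profile down to integers. This changes each $Z_i$, and each partial sum of the $Z_i$, by less than one. It affects only constants, and we keep the same notation. Then append $R$ dummy bits to every part.

A *check of index $i$* is an independent, uniformly random linear functional of parts $1,\dots,i$, including their dummy bits. There are $\mu_i$ *initial* checks of index $i$. One more is issued in each *round* $u$ with $\gamma i-R<u\le\gamma i+R$, and index $i$ is called *active* in these rounds. The number of checks of index $i$ after round $u$ is therefore
$$c_i(u)=\mu_i+R+[u-\gamma i]_R,$$
where $[\cdot]_R$ denotes clipping to $[-R,R]$. The rounds are the parts of a new chain. Its side information consists of $Y$, the coefficients of all checks, and the values of the initial checks.

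For real $t$ and $0\le i\le N$, define
$$G_i(t)=\sum_{k\le i}(x_k+R)+\sum_{k>i}c_k(t).$$
Its *increments* are
$$G_i(t)-G_{i-1}(t)=Z_i-[t-\gamma i]_R. \tag{4}$$
Let $g(t)=\min_iG_i(t)$, and let $i(t)$ be the largest minimizer. This index is nondecreasing in $t$ and marks how far the input can be decoded.

Write $g(u)+e(u)$ for the information of all checks up to round $u$, given $Y$ and the coefficients. The information of round $u$ is then $\nu(u)+\xi(u)$, where
$$\nu(u)=\int_{u-1}^u\#\{\text{active }i>i(t)\}\,dt,\qquad \xi(u)=e(u)-e(u-1). \tag{5}$$
Put $\psi(x)=x^22^{|x|/16}$.

**Lemma 1.** *Let $\kappa\in[0,N]$ be a stopping time for the sequence $(Y,S_{\le i})$, let $a\ge1$, and let $\mathcal I$ be an interval of rounds. There is a random variable $\Theta\ge2$ with $E\Theta^{1/2}\le Ca$ and the following property. Whenever the increments (4) are at most $-1$ for $i\le\kappa$ and at least $1$ for $i>\kappa+a$ throughout $\mathcal I$, we have $|e(u)|\le\log\Theta$ on $\mathcal I$. If in addition $\max_i|Z_i|\le R-\gamma$, then*
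$$\sum_{u-1,\,u\in\mathcal I}\psi(\xi(u))\le Ca\,\Theta^{1/4}.$$
*The bound on $e$ holds for arbitrary numbers of checks and dummy bits.*

**Lemma 2.** *(a) Condition on $(Y,S_{\le b})$, and fix $h\ge b$ and a round $u$. Let $p$ be the probability that $\sum_{i>h}2^{G_b(u)-G_i(u)}>\omega$. Replacing the checks of index above $h$ by independent uniform bits changes the joint law of the checks up to round $u$ by at most $p+\sqrt\omega$, on average over the coefficients.*

*(b) For $b\le j$, the posterior probability after round $u$ of all wrong values of $S_{\le b}$ is at most*
$$\sum_{i<b}2^{G_j(u)-G_i(u)}A_i(u)/\Lambda_j(u).$$
*Here $E[A_i(u)|Y,S]\le1$ and $\Lambda_N=1$. Each of $\sup_uA_i$ and $\sup_u1/\Lambda_j$ exceeds $t$ with probability at most $1/t$.*

Both lemmas are proved in Appendix A.

### B. Admissible chains

Until Section V we take $\gamma=\lambda$ and $R=\ell^{40}$. Rounds $u\le0$ are *early*, rounds $1\le u\le\lambda(N+1)$ are *central*, and the others are *late*. The *refinement* of a chain is the chain of central rounds, given the early ones, delayed with parameter $\lambda$. It has $\lambda(N+2)$ parts.

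A chain with $N\le n$ parts is *admissible* if the following hold for all integers $i\ne j$, where $\mathcal G$ is the complement of its exceptional events.

- **(A1)** $P(\mathcal G,\ |Z_i-Z_j|\ge t)\le3\exp\big(-c_0\min\{t,\ t^2/(\lambda|i-j|)\}\big)$ for all $t>0$.
- **(A2)** On $\mathcal G$ we can write $Z_i=\alpha_i+\beta_i-\beta_{i-1}$, with $|\beta_i|\le C_1\lambda^3$ and $|\alpha_i-\alpha_j|\le C_1\lambda^2+\lambda|i-j|/10$.
- **(A3)** On $\mathcal G$, $|Z_i|\le R/3$.

Here $c_0$ is a sufficiently small absolute constant, and $C_1=C_1(D)$ is sufficiently large. Condition (A2) controls the list size. Condition (A1) reproduces both itself and (A2) at the next level.

**Lemma 3.** *Admissible chains have the following properties.*

*(a) The initial checks are within $2\eta$ of uniform. Every bit of an early or late round is quiet given the bits before it.*

*(b) A merge of at most $4\lambda^2$ independent refinements satisfies (A1) and (A2), with the same constants.*

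*(c) The deviations of the refinement are*
$$z_u=Z_{\lceil u/\lambda\rceil}/\lambda+\delta_u,\qquad E\delta_u=0.$$
*If $\|Z_i\|_2\le\lambda a$ for all $i$, where $a\ge1$, then $\|\delta_u\|_2\le Ca^{2/3}$. If $|Z_i|\le b$ for all $i$ on $\mathcal G$, where $b\ge\ell^9$, then $|\delta_u|\le\ell b^{2/3}$ outside an exceptional event.*

The proof is given in Appendix B.

### C. Decoding

We now turn a predictor for an admissible chain into a predictor for its rounds. Dummy bits are predicted as uniform. The algorithm keeps the number $b$ of input parts decided so far, initially zero. Define
$$\tau_b=\lambda b+\frac1\lambda\sum_{b-\lambda<i\le b}Z_i.$$
Let $\hat\tau_b$ be the same quantity with each $x_i$ computed from $\pi_{i-1}$.

A *search* after round $d$ runs to depth
$$h=\min\big\{N,\ b+w,\ b+\lfloor\lambda w^2/(\hat\tau_b-d)^+\rfloor\big\},$$
where division by zero gives infinity. For $i=b+1,\dots,h$, it extends each path on the list by every element of $\Omega_{b,i}$ that satisfies the known checks of index $i$. This requires solving a linear system. It then keeps the $L=2^{9\lambda w^2}=n^{O_D(1)}$ most probable paths under $\pi_b$. If a system has more than $L$ solutions or the list becomes empty, the algorithm gives up and predicts uniform bits.

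After the initial checks, and after each round $d$, the algorithm does the following.

1. While $b+w<N$ and $\hat\tau_b+\lambda w/4\le d$, run a search. Decide $S_{b+1}$ from the most probable path at depth $b+w/6$, pass it to the input predictor, and increase $b$ by one.
2. Run a search and predict the next $w$ rounds. Checks of index at most $b$ are known. Checks with index in $(b,h]$ are computed from a path drawn from the list in proportion to $\pi_b$. Checks of higher index are predicted as independent and uniform.

The subcubes of the new predictor fix the checks of index at most $b$, so its slack is $w$. After the last round, the remaining parts are decided from the most probable path.

Each round costs $n^{C_D}$ operations and queries. The new law is stored as an explicit list, so a query to it causes no query to the input predictor. Running times therefore add across levels.

**Lemma 4.** *Suppose the input predictor has slack at most $4\lambda^2w$ and error $\varepsilon$. Then the new predictor has error at most $\ell^{41}\varepsilon+n^{5-D}$. The same bound holds for the probability that it fails to recover the input parts and dummy bits.*

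The proof is given in Appendix C.

## IV. Bounds on the Redundancy

**Lemma 5.** *Suppose the inputs below have polynomial-time predictors with error zero and slack at most $4\lambda^2w$.*

*(a) Consider $B$ independent admissible chains with $N\le\ell$ parts, where $\sqrt n\le B\le n$. Suppose that $\|Z_i\|_2\le\lambda a$ with $a\ge1$, and that $|Z_i|\le\ell^8$ on $\mathcal G$. For any real numbers $t_1,\dots,t_N$ there is a code with redundancy at most*
$$\sum_it_i+C\lambda Na^{2/3}\sqrt{B\log\ell}+\sqrt n/\ell^{10}.$$
*The probability that its decoder errs, while for every $i$ the sum of the $B$ deviations of part $i$ is at most $t_i$, is at most $2/\ell$.*

*(b) Any $B\le n$ independent quiet bits of the same kind have a code with redundancy at most $\sqrt n/\ell^{100}$ and error probability at most $1/n$.*

*Both decoders use a polynomial number of operations and queries, with an absolute exponent.*

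*Proof.* We first carry out the construction for (a) with any $B\le n$ and with a parameter $y\in[\log\ell,D\ell]$, leaving the quiet bits aside.

*Levels.* At level $j\ge1$, refine each of the $B_{j-1}$ current chains and merge the refinements in groups of $K_j$. The last group may be smaller. Take $K_j=4\lambda^2$ for $j\le\lceil27\log\ell\rceil$ and $K_j=\lambda^2$ afterwards. Stop at the level $J$ at which one chain remains.

Put $p_j=\lambda^{-j}\sqrt{K_1\cdots K_j}\le2\ell^{27}$. Level $j$ has $N_j\le4\lambda^jN$ parts, and for $j\le J$,
$$N_j\sqrt{B_{j-1}}\le \frac{C\lambda N\sqrt B}{p_{j-1}},\qquad \sum_{j\le J}\sqrt j\,p_{j-1}^{-1/3}\le C. \tag{6}$$
By Lemma 3(c), a chain at level $j$ has deviations
$$Z^{(j)}_u=\lambda^{-j}\sum Z_{\lceil u/\lambda^j\rceil}+\sum_{i=1}^j\lambda^{i-j}\sum\delta^{(i)}_{\lceil u/\lambda^{j-i}\rceil}. \tag{7}$$
The unindexed sums run over the original chains, and over the level-$i$ refinements, from which this chain was built. Within each such sum the terms are independent and centered.

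We claim that $|Z^{(j)}_u|\le p_j\ell^9$ outside exceptional events. If this holds at earlier levels, then $|\delta^{(i)}|\le p_{i-1}^{2/3}\ell^7$. The level-$i$ sum has at most $(\lambda^{j-i+1}p_j/p_{i-1})^2$ terms. By Hoeffding's inequality it contributes at most $C_D\lambda\ell^{7.5}p_jp_{i-1}^{-1/3}$ to (7). The first sum contributes at most $C_D\ell^{8.5}p_j$. This proves the claim, and hence (A3). By Lemma 3(b), every level is admissible.

Lemma 3(c) also gives $\|Z^{(j)}_u\|_2\le\lambda a_j$, where $a_0=a$ and
$$a_j=\frac{p_j}{p_{j-1}}\big(a_{j-1}+Ca_{j-1}^{2/3}\big).$$
Thus $(a_j/p_j)^{1/3}$ grows by at most $Cp_{j-1}^{-1/3}$ per level, and $a_j\le Cp_ja$.

*Margins.* By Bernstein's inequality and a union bound, with probability at least $1-2^{-y}-\eta$ the sum of $\delta_u^{(j)}$ over all level-$j$ refinements is at most
$$r_j=C(p_{j-1}a)^{2/3}\sqrt{jyB_{j-1}}+C_Dp_{j-1}^{2/3}\ell^8$$
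for all $j$ and $u$. Substitute $t_i$ and $r_j$ for the corresponding sums in (7) at level $J$, using zero for indices out of range. Call the result $m_u$.

Protect part $u$ of the last chain by $\lceil\mu_u+m_u+C_D\ell\rceil$ random checks. If this number is negative, add the corresponding number of dummy bits instead. When the predictor gives the true part at least half of its true probability, that part lies in a known subcube of dimension at most $x_u+4\lambda^2w+1$. If $Z_u^{(J)}\le m_u$, the checks then identify it by linear algebra, except with probability $n^{-D}$.

By (6), the redundancy spent in this way exceeds $\sum_it_i$ by at most
$$\sum_jN_jr_j+C_D\ell N_J\le C\lambda Na^{2/3}\sqrt{By}+C_D\ell^8\lambda N\sqrt B\,p_{J-1}^{-1/3}, \tag{8}$$
where $p_{-1}=1$. If $B\ge\sqrt n$, then $p_{J-1}\ge\ell^{27}$ and the first term dominates. In all cases (8) is at most $\ell^9Na^{2/3}\sqrt B$.

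The initial checks of all staircases are included in the code. By Lemma 3(a), their total redundancy is below one bit. There remain at most $\ell^{81}$ families of quiet bits, one for each level and each position in the early or late rounds. The decoding order is as follows: the early bits of levels $1,\dots,J$, then the last chain, then the late bits of levels $J,\dots,1$.

*Quiet bits.* Let $K_*$ be the power of two in $[\ell^{800},2\ell^{800})$. Divide a family into groups of $K_*$ bits, and include the bits left over as checks. Apply the polar transformation to each group.

In one polarization step, an upper bound on either parameter in (3) is squared on one branch and at most doubled on the other. For the second parameter this is standard [1], [20]. For the first, input biases $b_1,b_2$ give mean absolute biases $|b_1b_2|$ and $\max\{|b_1|,|b_2|\}$.

Hence every synthetic bit with at least $2\log\ell$ squaring steps has parameter at most $2^{-\ell^2}$. Such a bit is included as a check if it is nearly uniform, and is decided by successive cancellation if it is nearly known. By the entropy bound on binomial sums, at most $K_*^{1/8}$ positions remain.

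Each remaining position gives at most $B/K_*$ independent chains with one part of one bit. These are admissible, with $a=1$ and $\alpha_i=0$. Code them by the construction above, with $y=D\ell$ and $t_1=C_D\ell\sqrt{B/K_*}$. This value of $t_1$ is exceeded with probability at most $n^{-D}$. Treat the new quiet bits recursively.

If $q(B)$ bounds the redundancy for at most $B$ quiet bits, then $q(B)\le K_*$ for $B<K_*$, and otherwise
$$q(B)\le K_*+1+\tfrac14K_*^{1/4}\Big(\sqrt{B/K_*}+q(B/K_*)\Big).$$
Induction gives $q(B)\le K_*^{-1/4}\sqrt B+4K_*B^{1/4}\le\sqrt n/\ell^{100}$. Taking $y=\log\ell$ in the outermost construction proves both redundancy bounds.

*Errors and running time.* The recursion invokes the construction at most $\ell^Cn^{1/4}$ times, so the bound of $n^2$ chains is respected. Along any sequence of dependent predictors, the number of independent copies falls by a factor of at least $\lambda$ in every two steps. There are therefore $O(\ell/\log\ell)$ steps.

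Each step multiplies the predictor error by at most $\ell^C$ and adds at most $n^{C-D}$. This follows from Lemma 4 for a staircase, and from the TV bound for conditional laws in the case of a polar transformation. All predictor errors are consequently at most $n^{C-D}$, with $C$ independent of $D$. We now fix $D$ so large that these errors and the exceptional events contribute at most $1/n$ in total. Polynomially many polynomial-time procedures are run. ∎

## V. Attaining the Normal Approximation

### A. Stages with equal fluctuations

**Lemma 6.** *For every $M$ and $\omega>0$ there are a blocklength $m$ and a chain with $M$ parts on $m$ channel uses with the following properties. The parts are linear in the inputs and determine them. With $T=M^{-1}\sum_iZ_i$,*
$$\|Z_i-T\|_2\le\omega\sqrt{mV}\quad\text{for all }i.$$

*Proof.* Fix $\theta\ge2$, let $q=Q(\theta)$, and let $U$ be standard normal. The *residual* of a block is the information of its inputs, given its outputs and the checks chosen so far. Start from one channel use and no checks.

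At each step take $K$ independent blocks, with total residual $\rho$, and add
$$r=\big\lfloor E\rho-\theta\sqrt{\operatorname{Var}\rho}\big\rfloor$$
random checks on all their inputs. By Lemma 1 with $N=1$, the new residual is $(\rho-r)^+$ up to an error bounded in $L^2$.

Let $K\to\infty$. By the bivariate central limit theorem, with convergence of second moments, the variance of the residual per channel use is multiplied by $v=\operatorname{Var}(U+\theta)^+$. By Gaussian integration by parts, its covariance with the total information, per channel use, is multiplied by $1-q$.

Perform finitely many steps, each with $K$ large. Let $\rho_j$ be the centered sum of the step-$j$ residuals in the final block, so that $\rho_0$ is the centered total information. Up to an arbitrarily small error,
$$\frac{\|\rho_j-(1-q)^j\rho_0\|_2^2}{mV}=v^j-(1-q)^{2j}.$$
Now $v=1-2q+\operatorname{Var}(U-\theta)^+$, and $\operatorname{Var}(U-\theta)^+\le2q/\theta^2$. Hence $1-v\ge q$ and $0\le v-(1-q)^2\le2q/\theta^2$. It follows that
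$$v^j-(1-q)^{2j}\le jv^{j-1}\frac{2q}{\theta^2}\le\frac2{\theta^2}\quad\text{for every }j.$$

Choose $0=j_0\le\dots\le j_{M-1}$ with $|(1-q)^{j_i}-(1-i/M)|\le q$. For $i<M$, let $S_i$ consist of the checks from steps $j_{i-1}+1,\dots,j_i$. Let $S_M$ be the inputs. Then $Z_i=\rho_{j_{i-1}}-\rho_{j_i}$, where the last term is zero for $i=M$. Taking $\theta$ large completes the proof. ∎

### B. From equal stages to admissible chains

Let $200\le M\le2(\log\ell)^{24}$. Let $\gamma\in[\ell^{0.01},\ell]$ be a power of two, and put $\sigma=M^{3/4}\gamma$. Consider a chain with $M$ parts and at most $\ell$ bits, and let $T=M^{-1}\sum_iZ_i$. We call the chain *$\gamma$-balanced* if each of the variables
$$T/\sigma,\qquad M(Z_i-T)/\gamma$$
has fourth moment at most 4, and exceeds $r$ in absolute value with probability at most $2e^{-r^2/4}$ for $r\le\ell^{0.001}$.

Apply the staircase with spacing $\gamma$ and range $R=\lceil\sigma\log\ell\rceil$. Delay the chain of *all* its rounds with parameter $\gamma$, and denote the resulting deviations by $z_u$.

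**Lemma 7.** *For a $\gamma$-balanced chain the following hold.*

*(a) The initial checks are quiet, bit by bit. So are the input and dummy bits, given all checks.*

*(b) $\|z_u\|_2\le CM^{3/4}$ and $\|z_u-z_v\|_2^2\le CM^2|u-v|/\gamma$.*

*(c) Take $B$ independent copies, where $\sqrt n\le B\le n$, and let $1\le y\le\log\ell$. There are numbers $r_u$ with*
$$\sum_ur_u\le CM^{-1/6}\sqrt y\cdot M\sigma\sqrt B$$
*such that, with probability at least $1-2^{-y}$, the sums over the copies satisfy*
$$\sum z_u\le\frac{\mathbf 1\{0<u\le\gamma M\}}{\gamma}\sum T+r_u\quad\text{for all }u.$$

*(d) If $\gamma\ge\ell^{0.4}$, a merge of at most $\lambda^2/M$ copies is admissible, with deviations at most $\ell^8$ on $\mathcal G$.*

The proof is given in Appendix D.

### C. The main result

**Theorem 1.** *There is an absolute constant $c_*$ with the following property. For every BMS channel with capacity $I$ and dispersion $V>0$, and every fixed $0<\epsilon<1$, there are codes of every sufficiently large length $n$ with at least*
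$$nI-\sqrt{nV}\,Q^{-1}(\epsilon)-o(\sqrt n)$$
*information bits and average error probability at most $\epsilon$. The codes have descriptions of size $O(n^{c_*})$. Given the description, encoding takes $O(n^{c_*})$ binary operations, and decoding from the channel likelihoods takes $O(n^{c_*})$ arithmetic operations in the worst case.*

*Proof.* Fix a large $M_0$ and an $\epsilon'\in(0,\epsilon)$. Put $M_1=\lceil(\log\ell)^{24}\rceil$. Let $\gamma_0$ and $\gamma_1$ be the least powers of two that are at least $\ell^{0.01}$ and $\ell^{0.4}$, and put $\sigma_j=M_j^{3/4}\gamma_j$.

*First staircase.* Take the chain of Lemma 6 with $M=M_0$ and $\omega=M_0^{-3}$, and merge $\lfloor M_0^2\sigma_0^2/(mV)\rfloor$ copies. By Bernstein's inequality the result is $\gamma_0$-balanced. The number $B_0$ of such blocks satisfies $M_0\sigma_0\sqrt{B_0}\le2\sqrt{nV}$.

The centered information of all channel inputs is $M_0\sum T$. By the central limit theorem it is at most $\sqrt{nV}Q^{-1}(\epsilon')$ with probability $1-\epsilon'-o(1)$. Apply Lemma 7(c) with $y=\log M_0$. We obtain numbers $t_u$ such that $\sum z_u\le t_u$ for all $u$, with probability at least $1-\epsilon'-1/M_0-o(1)$, and
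$$\sum_ut_u\le\sqrt{nV}\big(Q^{-1}(\epsilon')+CM_0^{-1/7}\big). \tag{9}$$

*Second staircase.* Cut the resulting chain into segments of $M_1$ rounds, padding the last with empty rounds. The number $s$ of segments satisfies $sM_1\le C\gamma_0M_0\log\ell$. Each segment is a chain, with the earlier segments as side information.

Merge $\lfloor c\sigma_1^2/M_0^{3/2}\rfloor$ copies of each segment, with $c$ small. By Lemma 7(b) and Bernstein's inequality, the merged chain is $\gamma_1$-balanced. Here we use that $\gamma_0$ exceeds every fixed power of $M_1$. The number $B_1$ of merged blocks satisfies
$$sM_1\sigma_1\sqrt{B_1}\le C\sqrt{nV}\log\ell. \tag{10}$$

Apply Lemma 7(c) to each segment with $y=\log\ell$, bounding $\sum T$ by the average of the $t_u$ in that segment. This gives upper bounds on the total deviations of all new rounds, at an additional failure probability $s/\ell=o(1)$. By (10), the sum of the new bounds exceeds (9) by at most
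$$C\sqrt{nV}(\log\ell)^{3/2}M_1^{-1/6}=o(\sqrt n).$$

A block now contains at most $\ell^{0.83}$ channel uses. The inputs left over when $n$ is divided into such blocks are included as checks. Every string constructed so far is linear in the inputs and dummy bits of one block. Its conditional probabilities can be computed exactly by enumerating the $n^{o(1)}$ input words and eliminating the dummy bits by linear algebra. This supplies predictors with error zero, whose subcubes are the whole alphabets.

*Outer levels.* Merge the new chains in groups of $\lfloor\lambda^2/M_1\rfloor$. Parts then have at most $\lambda^2$ bits. By Lemma 7(b) and (d), Lemma 5(a) applies to each segment with
$$N\le C\gamma_1M_1,\qquad a=CM_1^{1/4},\qquad B\le CB_1M_1/\lambda^2.$$
By (10), the additional redundancy over all segments is at most
$$C\sqrt{nV}(\log\ell)^{3/2}M_1^{-1/12}+s\sqrt n/\ell^{10}=o(\sqrt n).$$

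For each of the two staircases, its initial checks are coded before its rounds, and its input and dummy bits after them. These form at most $\ell^2$ families of quiet bits. By Lemma 5(b) they cost $o(\sqrt n)$.

The total redundancy is at most the right side of (9) plus $o(\sqrt n)$. The error probability is at most $\epsilon'+1/M_0+o(1)$. Once $n$ is large in terms of $M_0$ and the channel, the description size and running time are at most $n^{c_*}$, with $c_*$ absolute. Take $\epsilon'=\epsilon-2/M_0$, and let $M_0\to\infty$ sufficiently slowly with $n$. The conversion to a channel code in Section II finishes the proof. ∎

## VI. Conclusion

For BMS channels with positive dispersion, requiring polynomial-time encoding and decoding does not change the second-order coding rate at fixed error probability. In particular, the excess dispersion in (2) depends on the choice of transformation and is not forced by multistage decoding. The scheme is not practical at the blocklengths considered in [10], since its exponent is large and its $o(\sqrt n)$ term vanishes very slowly. We have also not shown that a good member of the ensemble can be found efficiently.

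## Appendix A: Proofs of Lemmas 1 and 2

Call a candidate value of the chain *consistent* if it agrees with the true value on all checks issued so far. For $i<N$, consider the consistent candidates whose first difference from the truth is in part $i+1$. Let $A_i(u)$ be their probability given $(Y,S_{\le i})$, multiplied by $2^{\sum_{k>i}c_k(u)}$. Put $A_N=1$. Then
$$2^{-e(u)}=\sum_i2^{g(u)-G_i(u)}A_i(u). \tag{11}$$
Such a candidate passes each check of index above $i$ independently with probability $1/2$. Given $(Y,S)$, each $A_i$ is therefore a nonnegative martingale with mean at most one.

Put $\Lambda_i=\sum_{k\ge i}2^{G_i-G_k}A_k$. This is the likelihood of the checks of index above $i$, given $(Y,S_{\le i})$ and the coefficients, relative to the uniform law. Let $r_u=\Lambda_i(u-1)/\Lambda_i(u)$, counting the initial checks as a first step from the value one. Given the same data and the earlier checks, $r_u$ has mean at most one. Thus
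$$1/\Lambda_i\qquad\text{and}\qquad \Pi_i=\prod_u\frac{1+r_u}2=\Lambda_i^{-1/2}\prod_u\cosh\big(\tfrac12\ln r_u\big)$$
are nonnegative supermartingales that start at one. The maximal inequality gives the tail bound $1/t$ for each supremum. Together with (11), this proves Lemma 2(b).

For Lemma 1, let $d_i$ be the distance from $i$ to $[\kappa,\kappa+a]$, and set
$$\Theta=2+\sum_i2^{-d_i}\sup A_i+\sum_{\kappa\le i\le\min(\kappa+a,N)}\big(\sup1/\Lambda_i+\sup\Pi_i\big).$$
Since $\kappa$ is a stopping time, the tail bounds hold conditionally on it. Subadditivity of the square root gives $E\Theta^{1/2}\le Ca$.

Under the hypothesis, $G_i-g\ge d_i$. By (11), the minimizer $i$ satisfies
$$1/\Theta\le\Lambda_i\le2^{-e}\le\Theta.$$
This proves the first claim and gives $|\xi|\le2\log\Theta$.

Consider a maximal run of rounds in $\mathcal I$, beginning at $v$, with the same minimizer $i$. On this run $\prod\cosh(\frac12\ln r_u)\le\Theta^{3/2}$ and $|\log r_u|\le2\log\Theta$. Hence $\sum(\log r_u)^2\le C\log^2\Theta$.

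If $i\ge1$, the bound on the $Z_k$ forces index $i$ to be active throughout the run. For $k<i$, the difference $G_k-G_i$ then grows by at least one per round. By (11),
$$0\le-e(u)-\log\Lambda_i(u)\le\log\big(1+\Theta^22^{v-u}\big).$$
For $i=0$ the middle expression is zero. In both cases $\sum\xi(u)^2\le C\log^3\Theta$ on the run. There are at most $a+1$ runs, and each change of minimizer adds at most $4\log^2\Theta$. Since $2^{|\xi|/16}\le\Theta^{1/8}$, Lemma 1 follows.

For Lemma 2(a), set aside the values of $S$ that violate the stated inequality. They contribute at most $p$. Let $f$ be the difference between the two laws, restricted to the remaining values. Then $\|f\|_2^2$ is a sum over pairs of values $s,s'$ of
$$P(s)P(s')\,\mathbf 1\{\text{checks of index}\le h\text{ agree}\}\Big(\mathbf 1\{\text{the others agree}\}-2^{-\sum_{k>h}c_k}\Big).$$
Pairs that differ within their first $h+1$ parts contribute zero in expectation. Grouping the other pairs by the length $i>h$ of their common prefix gives $2^{\sum_{k>b}c_k}E\|f\|_2^2\le\omega$. The Cauchy–Schwarz inequality now gives $E\|f\|_1\le\sqrt\omega$. ∎

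## Appendix B: Proof of Lemma 3

We work on $\mathcal G$. Put $u_i=\lambda i+Z_i$. By (A3), the increment (4) has the sign of $u_i-t$.

*(a)* Before the first round all increments are at least $R/2$. Lemma 2(a) with $b=h=0$ gives the first claim. By (A1), except with probability $e^{-c\lambda}$,
$$|Z_i|\le\tfrac\lambda2\min\{i,N+1-i\}\quad\text{for }1\le i\le N.$$
All increments are then at least $\lambda/2$ at time $0$, and at most $-\lambda/2$ at time $\lambda(N+1)$. Lemma 2(a) shows that the early bits are quiet. Lemma 2(b) with $b=j=N$ shows that the late bits are quiet.

*(b)* For $0\le t\le\lambda(N+1)$ let $\phi(t)=t/\lambda-i(t)$. To extend $\phi$, replace $(t,i(t))$ by $(0,0)$ to the left of this interval and by $(\lambda(N+1),N)$ to its right. Inside the interval, $u_{i(t)}\le t\le u_{i(t)+1}$. In all cases, with $j=i(t)$,
$$\min\{Z_j,Z_{j+1}\}\le\lambda\phi(t)\le\lambda+\max\{Z_j,Z_{j+1}\}. \tag{12}$$
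Let $\zeta(u)=\int_{u-1}^u\phi$, and set $\xi=0$ outside the central rounds. By (5), $\nu(u)$ and $\zeta(u)$ differ by a deterministic amount in each central round. Thus $z_u$ is $\zeta(u-\Delta)+\xi(u-\Delta)$, centered conditionally on $\Delta$.

*Variation of $\zeta$.* Suppose $|\phi(t+k)-\phi(t)|=r\ge2$. By (12), two indices at distance at most $k/\lambda+r+1$ have deviations that differ by at least $\lambda(r-1)$. By (A3), only $\ell^C$ pairs of indices are possible when $t$ ranges over one round. Hence (A1) gives
$$P\big(\mathcal G,\ |\zeta(u+k)-\zeta(u)|\ge r\big)\le\ell^C\exp\Big(-\frac{c\lambda r^2}{r+k/\lambda}\Big),\qquad r\ge2. \tag{13}$$
Since $\lambda/\log\ell\to\infty$, this probability is also at most
$$3\exp\big(-r^2/(r+k/\lambda)\big), \tag{14}$$
whatever the value of $c_0$.

Call the chain *regular at $v$* if $|Z_{i+1}-Z_i|\le\lambda/2$ whenever $|\lambda i-v|\le2R$. By (A1), regularity fails with probability at most $e^{-c\lambda}$. When it holds, $i(t)$ has unit jumps at least $\lambda/2$ apart near $v$. For $1\le k\le\lambda$, a window of $k+1$ rounds then contains $O(1)$ jumps, and it contains a jump for at most a fraction $Ck/\lambda$ of the delays. Using (14) and Cauchy–Schwarz on the irregular event, we obtain
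$$E\,\psi\big(\zeta(u+k-\Delta)-\zeta(u-\Delta)\big)\le Ck/\lambda,\qquad k\le\lambda. \tag{15}$$

*The term $\xi$.* Apply Lemma 1 on $[v,v+\lambda]\cap[0,\lambda(N+1)]$. Let $\kappa$ be the first index $i\ge\max\{0,(v-2R)/\lambda\}$ with $u_i\ge v-2\lambda$, capped at $N$. On the regular event the hypothesis holds with $a=8$. On all of $\mathcal G$ it holds with a deterministic $\kappa$ and $a=3R$. Combining the two cases by Cauchy–Schwarz bounds $E\sum\psi(\xi)$ over this interval by $C$. Therefore
$$E\,\psi(\xi(u-\Delta))\le C/\lambda,\qquad E\,2^{|e(u)|/2}\le CR. \tag{16}$$

*Condition (A1).* Use (15) for $k\le\lambda$, (14) for $k>\lambda$, and (16) for the two values of $\xi$. The standard passage from such bounds to moment generating functions [19], together with Hölder's inequality, gives
$$Ee^{\theta(z_{u+k}-z_u)}\le e^{C\theta^2k/\lambda},\qquad|\theta|\le c.$$
These constants do not depend on $c_0$. Multiplying at most $4\lambda^2$ such bounds and applying Chernoff's inequality proves (A1), provided $c_0$ was chosen small enough.

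*Condition (A2).* Let $\alpha$ be the sum of the centered processes $\zeta$ over the merged refinements. Let $\beta$ be the corresponding sum of the centered partial sums of $\xi$. By (13),
$$E\exp\Big(c\lambda\Big[\,|\zeta(u+k)-\zeta(u)|-\frac k{100\lambda}-2\Big]^+\Big)\le2.$$
Sum over at most $4\lambda^2$ refinements and allow for centering. Outside an exceptional event, for all $u$ and $k$,
$$|\alpha_{u+k}-\alpha_u|\le\frac{8\lambda k}{100}+C\lambda^2+C_D\frac\ell\lambda.$$
This has the required form because $\ell\le\lambda^3$. The partial sums of $\xi$ telescope, so (16) gives $|\beta_u|\le C\lambda^2\log\ell+C_D\ell\le C_1\lambda^3$ outside an exceptional event.

*(c)* Let $i=\lceil u/\lambda\rceil$ and
$$\Gamma=\sup_{k\ne0}\frac{|Z_{i+k}-Z_i|}{\lambda|k|^{2/3}}.$$
By (A1), $P(\mathcal G,\Gamma>r)\le Ce^{-c\lambda r}$ for $r\ge1$. For $t$ in round $u-\Delta$, put $d=|i(t)-i|+1$. By (12),
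$$|\phi(t)-Z_i/\lambda|\le1+\Gamma d^{2/3},\qquad d\le C+|Z_i|/\lambda+\Gamma d^{2/3}.$$
It follows that
$$|\zeta(u-\Delta)-Z_i/\lambda|\le C\big(1+\Gamma^3+\Gamma(|Z_i|/\lambda)^{2/3}\big).$$
Hölder's inequality and (16) give the $L^2$ bound. Outside an exceptional event, $\Gamma\le C_D\lambda^2$ and $|\xi|\le C_D\ell$ in every round, which gives the uniform bound. ∎

## Appendix C: Proof of Lemma 4

Consider the true value of any of the $w$ prefixes predicted by $\pi_b$. Its predicted and true probabilities differ by more than a factor of two with conditional probability at most $3\varepsilon_b$. Moreover,
$$\sum_b\varepsilon_b\,\mathbf 1\Big\{\sum_{b'\le b}\varepsilon_{b'}\le1\Big\}\le\min\Big\{1,\sum_b\varepsilon_b\Big\}. \tag{17}$$
Except with probability $(3w+1)\varepsilon$, we therefore have $\sum_b\varepsilon_b\le1$, and all these predictions are within a factor of two. In particular, $|\hat\tau_b-\tau_b|\le1$.

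*The shape of $G$.* By (A2), $|\tau_{b+1}-\tau_b|\le C_D\lambda^2$. If clipping is ignored, summing (4) and using (A2) gives, for positive and negative $k$,
$$\Big|G_{b+k}(t)-G_b(t)-k(\tau_b-t)-\frac{\lambda k^2}2\Big|\le\frac{\lambda k^2}{10}+C_D\lambda^3. \tag{18}$$
Choose $w/\lambda$ so large that $\lambda w^2$ dominates both the last term and $D\ell$. Then (18) and the definition of $h$ imply the following.

1. For $b\le i'<i\le h$, we have $G_i(d)-G_{i'}(d)\le3\lambda w^2$.
2. If $d\le\tau_b+\lambda w/3$ or $b+w\ge N$, then $G_i(d+w)-G_b(d+w)\ge\lambda w^2/20$ for $h<i\le N$.
3. If $d\ge\tau_b+\lambda w/5$ and $b+w\le N$, then $G_i(d)-G_{b+w/6}(d)\ge\lambda w^2/100$ for $i\le b$.

In item 2, either $i-b>w$ and the quadratic term dominates, or $(i-b)(\hat\tau_b-d)>\lambda w^2$. A clipped increment has the same sign as the unclipped one and absolute value at least $R/2$. This is much larger than $\lambda w^3$, so the three statements also hold with clipping.

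*The list.* Fix $(d,b)$ and run the search from the true prefix. The subcubes do not depend on the coefficients of the new checks. By the slack bound, $\dim\Omega_{b,i}\le x_i+R+4\lambda^2w+2$. By item 1, this exceeds $c_i(d)$ by at most $7\lambda w^2+2$. Markov's inequality, applied to the size of the kernel, shows that each linear system has at most $L$ solutions except with probability $n^{-D}$.

Consider the paths of depth $i$ that leave the true path after depth $i'$, pass the known checks, and are at least as probable as the true path. Their expected number is at most
$$4\cdot2^{G_i(d)-G_{i'}(d)}. \tag{19}$$
By item 1, the true path stays on the list except with probability $n^{-D}$. By item 3 and (19) with $i'=b$, each decision in step 1 of the algorithm is correct with the same reliability. After the last round all increments are at most $-R/2$, so (19) also justifies the final decision.

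*The prediction.* When step 1 ends, the hypothesis of item 2 holds and $|d-\lambda b|\le2R$. If $b>0$, the hypothesis of item 3 holds as well, because $\hat\tau_{b-1}+\lambda w/4\le d$. By Lemma 2(b), outside probability $n^{-D}$, conditioning on the true $S_{\le b}$ then changes the law of the next rounds by at most $n^{-D}$. It remains to compare the prediction with this conditioned law.

For fixed $(d,b)$, let $\mathcal A_{d,b}$ be the event that $\sum_{b'\le b}\varepsilon_{b'}\le1$, that $|\hat\tau_b-\tau_b|\le1$, and that the hypothesis of item 2 holds. It is determined by $(Y,S_{\le b})$. Condition on these data.

Consider the model in which parts $b+1,\dots,h$ have law $\pi_b$ and all checks of higher index are uniform. By item 2 and Lemma 2(a), the joint law of the checks up to round $d+w$ in this model is within $\varepsilon_b$ of the true law, apart from a term whose mean on $\mathcal A_{d,b}$ is $O(\eta)$. Conditioning on the checks already read at most doubles this distance.

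The algorithm differs from the model only by discarding the posterior mass outside its list. In the model, the mean discarded mass equals the probability that a sample is missing from its own list. Passing between the model and the true law costs $O(\varepsilon_b)$. Under the true law, the analysis of the list bounds this probability by $3w\varepsilon_b$ plus a term of mean $O(\eta)$.

The mean prediction error on $\mathcal A_{d,b}$ is therefore at most $Cw\,E[\varepsilon_b\mathbf 1_{\mathcal A_{d,b}}]+C\eta$. Each $b$ occurs with at most $4R+1$ values of $d$. Summing, and using (17), bounds the total by $CwR\varepsilon+n^{5-D}\le\ell^{41}\varepsilon+n^{5-D}$. ∎

## Appendix D: Proof of Lemma 7

*(a)* Except with probability $e^{-c(\log\ell)^2}$, all $|Z_i|\le R/2$. All increments are then at least $R/2$ before the first round and at most $-R/2$ after the last. Apply the two parts of Lemma 2.

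*(b)* Use Lemma 1 with $\kappa=0$ and $a=M$. On the event in (a), its second conclusion applies to all rounds together. Off that event we still have $|\xi|\le2\log\Theta$. Averaging over the delay gives
$$E\,\psi(\xi(u-\Delta))\le CM^2/\gamma,\qquad E\,2^{\sup|e|/2}\le CM. \tag{20}$$

The times at which index $i$ is active and exceeds $i(t)$ form an interval $J_i$. By (5), $\nu(u)=\sum_i|J_i\cap[u-1,u]|\le M$. After the delay, a window of $k+1$ rounds contains an endpoint of some $J_i$ with probability at most $CMk/\gamma$. With (20), this proves the second bound in (b).

Let $\mathcal B$ be the event that $|Z_i-T|\le\gamma/4$ for all $i$. It fails with probability at most $e^{-M}$. Suppose $\mathcal B$ holds and $i$ is active at time $t$. If $t<\gamma i+T-\gamma/4$, all increments from $i$ onward are positive. If $t>\gamma i+T+\gamma/4$, all increments up to $i$ are negative. Hence, on $\mathcal B$,
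$$\nu(u)=\#\{\text{active }i:\ \gamma i+T>u\}+O(1), \tag{21}$$
and any window of $\gamma+1$ rounds contains $O(1)$ endpoints of nonempty intervals $J_i$. The count in (21) differs from its value at $T=0$ by at most $|T|/\gamma+1$. This proves the first bound in (b).

*(c)* Let $f_u=z_u-\mathbf 1\{0<u\le\gamma M\}\,T/\gamma$. Divide the rounds into periods $(j\gamma,(j+1)\gamma]$, and let $\varrho_j\sigma$ be the distance from period $j$ to $\{0,\gamma M\}$. We claim that on period $j$,
$$\|f_u\|_2\le s_j:=C\big(\mathbf 1\{0\le j<M\}+M^{3/4}e^{-c\varrho_j^2}+M\gamma^{-1/2}\big). \tag{22}$$
For $0\le j<M$, the count in (21) is a constant plus $T/\gamma+O(1)$, unless $|T|\ge\sigma\min\{\varrho_j,\log\ell\}-C\gamma$. For the other periods, $\nu$ equals either the number of active indices or zero, according to the side, unless some $|Z_i|$ exceeds that threshold. The balance conditions, Cauchy–Schwarz and (20) now give (22).

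Within period $j$, write $f_u$ as its value at the first round plus at most one increment from each dyadic scale. At scale $k$ there are at most $2^k$ increments. By (b) and (22), each has standard deviation at most
$$\min\{2s_j,\ CM2^{-k/2}\}\le Cs_j^{3/4}M^{1/4}2^{-k/8}.$$
Apply Bernstein's inequality to the sum of each increment over the $B$ copies, with failure probability $c\,2^{-y-2k}/(1+j^2)$, and likewise to the first value. The summands may be truncated at $\ell^2$, so the linear term in that inequality is negligible for $B\ge\sqrt n$. On period $j$ we may therefore take
$$r_u=Cs_j^{3/4}M^{1/4}\sqrt{B\big(y+\log(2+|j|)\big)}.$$
There are $O(M\log\ell)$ periods, and $O(M^{3/4})$ of them in each unit interval of $\varrho_j$. Consequently
$$\sum_ur_u\le C\gamma M^{25/16}\sqrt{By\log M}\le CM^{-1/6}\sqrt y\cdot M\sigma\sqrt B.$$

*(d)* For $k\le\gamma$, the delayed increment of $\nu$ over $k$ rounds is nonzero with conditional probability at most $CMk/\gamma$, given the undelayed chain. It is $O(1)$ on $\mathcal B$ and at most $M$ otherwise. Since $\psi(M)e^{-M}\le C$, the mean of $\psi$ of this increment is at most $CMk/\gamma$. For $k>\gamma$, use Hoeffding's lemma and $0\le\nu\le M$. Together with (20), this gives
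$$Ee^{\theta(z_{u+k}-z_u)}\le e^{CM^2\theta^2k/\gamma}\le e^{\theta^2k/\lambda},\qquad|\theta|\le c.$$
Condition (A1) follows as in Appendix B.

For (A2), let $\alpha$ be the sum of the centered processes $\nu$. There are at most $\lambda^2/M$ of them, so $|\alpha_u|\le\lambda^2$. By (20), the centered partial sums of $\xi$ add up to at most $C_D\ell$ in absolute value outside an exceptional event. All deviations are then at most $C_D\ell$, which also gives (A3). ∎
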